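\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,enumitem}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sparse}{\textsc{Sparse-ELF}}
\newcommand{\taper}{\textsc{Taper}}

\title{Exact Truthfulness for Every Risk Attitude:\\ Near-Optimal Regret with Non-Myopic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online forecasting with strategic experts: in each of $T$ rounds a mechanism selects and pays one of $N$ experts, and it aims to predict as well as the best expert's private beliefs. Komiyama, Mehta and Mortazavi gave exactly truthful mechanisms for risk-neutral, non-myopic experts whose beliefs are independent across rounds. Their regret is $\tilde O(\sqrt{TN})$ under full information and $\tilde O(T^{2/3}N^{1/3})$ under bandit feedback, and they conjectured that the $\sqrt N$ in the first bound and the $T^{2/3}$ in the second are unavoidable. We show that both can be avoided, even under a much stronger form of truthfulness. Our experts may have \emph{any} utility that is monotone in the set of rounds in which they are paid, and they may see all of the mechanism's past random draws. We give strictly truthful mechanisms for such experts with regret $O(\sqrt T\log^9(NT))$ under full information and $O(\sqrt{TN}\log^{3/2}(NT))$ under bandit feedback. Up to logarithmic factors, these are the optimal rates for honest experts. The main ingredient is a version of Follow the Perturbed Leader that is monotone along every sample path and whose entire run depends, locally, on only polylogarithmically many experts.
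\end{abstract}

\section{Introduction}

A forecasting competition collects probability forecasts from $N$ experts and awards one prize. With a single prize, attitudes to risk do not matter: whatever an expert's utility for money, it wants to maximize its chance of winning. This is the binary lottery principle of \citet{smith} and \citet{roth}. Because of it, the truthful competition I-ELF of \citet{witkowski} is truthful for all risk attitudes at once.

In the online version of the problem, the mechanism selects and pays an expert in every round. It seeks low regret against the best expert's beliefs. Following related work of \citet{roughgarden}, this problem was studied for myopic experts by \citet{freeman} and \citet{zimmert}. For non-myopic experts, \citet{frongillo} obtained approximate truthfulness, and \citet{kmm} then obtained exact truthfulness. Their mechanism FPL-ELF has regret $O(\sqrt{TN}\log T)$, and its bandit variant has regret $O(T^{2/3}N^{1/3}\log T)$. They conjectured that every exactly truthful mechanism suffers $\Omega(\sqrt{TN})$ under full information, and that the exponent $2/3$ cannot be improved under bandit feedback.

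These guarantees for non-myopic experts assume that an expert maximizes a weighted sum of its selection probabilities. Once many prizes are paid, this amounts to assuming risk neutrality. It excludes an expert with diminishing marginal utility, one that needs ten payments to cover a fixed cost, and one that values an unbroken run of selections. The exclusion matters: a risk-averse expert gains by lying to FPL-ELF already when $N=T=2$ (Proposition~\ref{prop:counter}). What regret is possible if we ask for the robustness that the one-shot competition had?

We show that this robustness costs at most logarithmic factors in either feedback model. In our mechanisms, honest reporting is strictly optimal for every nonconstant utility that is monotone in the set of future rounds in which the expert is selected. The mechanisms need not know the utilities. The regret is $O(\sqrt T\log^9(NT))$ under full information and $O(\sqrt{TN}\log^{3/2}(NT))$ under bandit feedback. In particular, both conjectures of \citet{kmm} are false.

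The full-information result is the harder one. We make the \emph{joint} law of all of an expert's selections respond linearly and monotonically to its loss in each round, with a slope that does not involve any rival's loss in that round. The ELF lotteries avoid such interactions by giving each round to a single expert. Each expert is then measured on a $1/N$ fraction of the rounds, which is the source of the factor $\sqrt N$. We instead give rounds only to the few experts that matter.

That few experts can suffice is a recent discovery of \citet{asi}. They obtain $\tilde O(\sqrt T)$ regret while following only polylogarithmically many distinct experts. We borrow their principle that gains collected from rising experts can pay for ignoring later ones. Their theorem does not address incentives, and experts could lie in order to enter the small set. We construct a different algorithm with two further properties. It is monotone along every sample path, and its output is \emph{exactly} unchanged when the records of all experts outside a small set are perturbed. We then turn it into a mechanism under which gaining entry to that set has no value in itself.

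Under bandit feedback the difficulty is that one report changes which experts are observed later. We let the exploration rates and the importance weights vary continuously with the state. Two runs that differ in one loss can then be coupled so that, with high probability, the affected expert's sets of selections are nested. The closest work is that of \citet{hu}, who obtain $\tilde O(\sqrt{TN})$ regret for a bandit auction in which an arm's \emph{expected} number of clicks is monotone in its bid. They also use a randomized importance weight to make a perturbation propagate as a martingale. We need more than a comparison of expectations, and we use a different sampling rule.

Section~\ref{sec:game} defines the game. Sections~\ref{sec:full} and~\ref{sec:bandit} present the two mechanisms and their guarantees. Section~\ref{sec:analysis} contains the regret analysis, and Section~\ref{sec:discussion} discusses limitations. The incentive proofs are in Appendix~\ref{app:ic}.

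\section{The Online Forecasting Game with General Preferences}\label{sec:game}

Let $N,T\ge2$ be known, and let $\ell\colon[0,1]\times\{0,1\}\to[0,1]$ be a strictly proper loss. In round $t\in[T]$, the mechanism announces an expert $I_t\in[N]$ and pays it one dollar. Under full information, every expert $j$ then submits a report $r_{j,t}\in[0,1]$. Under bandit feedback, only $I_t$ does. The outcome $o_t$ is revealed, and the mechanism suffers $\ell_{I_t,t}$, where $\ell_{j,t}=\ell(r_{j,t},o_t)$. A final expert $I_{T+1}$ is paid after the last round.

As in \citet{witkowski} and \citet{kmm}, we assume \emph{belief independence}. Expert $i$ has a subjective distribution under which the pairs $(o_t,r_{-i,t})$ are independent across rounds and do not react to earlier play. Within a round, the outcome and the rivals' reports may be correlated arbitrarily. We write $b_{i,t}$ for expert $i$'s probability that $o_t=1$. Beliefs and outcomes are fixed by an oblivious adversary, and the \emph{belief regret} is
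\[
R_T=\sum_{t=1}^T\ell_{I_t,t}-\min_{j\in[N]}\sum_{t=1}^T\ell(b_{j,t},o_t).
\]
Taking $o_t\equiv1$ and beliefs in $\{0,1\}$ realizes any binary loss matrix, up to rescaling. So the classical lower bounds apply even with honest experts: $\Omega(\sqrt T)$ under full information \citep{cbl}, and $\Omega(\min\{T,\sqrt{TN}\})$ under bandit feedback \citep{auer}.

Throughout, $\Lambda=\lceil10\log(NT)\rceil\ge14$. We use one concentration bound, which follows from the inequality of \citet{freedman}. If a martingale $(\Xi_t)$ starts at zero, has increments at most $b$ in absolute value, and has total conditional variance at most $v$, then
\begin{equation}\label{eq:freedman}
\Pr\Big(\max_t|\Xi_t|>2\sqrt{v\Lambda}+2b\Lambda\Big)\le2e^{-\Lambda}.
\end{equation}

\subsection{Incentive compatibility for all monotone preferences}

Let $S_{i,t}=\{s>t:I_s=i\}$. A \emph{preference} for round $t$ is a function $u$ on the subsets of $\{t+1,\dots,T+1\}$ that is nondecreasing under inclusion. We normalize it to be $0$ on the empty set and $1$ on the full set. Given the past, any monotone utility for the whole payment stream is either constant or a preference up to a positive affine map. The \emph{state} before round $t$ consists of all earlier reports and outcomes and all earlier random draws of the mechanism.

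\begin{definition}[Online SD-BI]\label{def:sd}
A mechanism is \emph{online strictly stochastic-dominance truthful under belief independence} (Online SD-BI) if the following holds for every expert $i$, every belief independent distribution, every round $t$, and every preference $u$. Given any state before round $t$ and any possible $I_t$ for which $i$ is asked to report, honest reporting from round $t$ onwards maximizes $\E[u(S_{i,t})]$ over all adaptive strategies. Moreover, every strategy with $r_{i,t}\ne b_{i,t}$ is strictly worse.
\end{definition}

Truthfulness in the sense of stochastic dominance goes back to \citet{gibbard}, and \citet{zhang} study it for peer prediction. The notions Online IC-BI and Bandit Online IC-BI of \citet{kmm} concern the preferences $u(S)=\ind{t'\in S}$. Definition~\ref{def:sd}, applied at the first dishonest round, implies them whenever each expert is asked to report in each round with positive probability. Our mechanisms have this property. The converse implication fails.

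\begin{proposition}\label{prop:counter}
FPL-ELF with the quadratic loss is not truthful for an expert whose utility for $y$ dollars is $\min\{y,1\}$.
\end{proposition}

\begin{proof}
For $N=2$, FPL-ELF gives at most one penalty point for each past round $s$, and expert $j$ receives it with probability $\frac14+\frac18\ell_{j,s}$. It selects the expert with fewer points and breaks ties uniformly. All points are redrawn for each selection.

Let $T=2$ and $I_1=2$. Expert 1 believes that $o_1$ is a fair coin, that $o_2=1$, and that its rival always reports $1$. Suppose it reports $r$ and then $1$, and put $d=\ell_{2,1}-\ell_{1,1}$. Given $d$, it is selected in rounds 2 and 3 independently, with probabilities $\frac12+\frac d{16}$ and $\frac12+\frac{3d}{64}$. Its expected utility is therefore $\frac34+\frac7{128}\E[d]-\frac3{1024}\E[d^2]$. Here $d$ equals $1-r^2$ or $-(1-r)^2$, each with probability $\frac12$. At $r=\frac12$, the derivatives of $\E[d]$ and $\E[d^2]$ are $0$ and $-1$. So a report slightly above $\frac12$ beats the truth.
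\end{proof}

\subsection{Separability and audits}

Our mechanisms use reports and outcomes only through the losses, and they are defined for every loss matrix in $[0,1]^{N\times T}$.

\begin{definition}[Separable]\label{def:sep}
A mechanism is \emph{separable} if the following holds for every expert $i$, round $t\le T$, preference $u$, state before round $t$, and $j\in[N]$ (with $j=i$ under bandit feedback). As a function of the losses of rounds $t,\dots,T$,
\begin{equation}\label{eq:sep}
\E\big[\ind{I_t=j}\,u(S_{i,t})\mid\text{state}\big]=A-\beta\,\ell_{i,t},
\end{equation}
where $A$ does not depend on $\ell_{i,t}$, $\beta$ depends on no loss of round $t$, and $\beta\ge-(NT)^{-4}$.
\end{definition}

A rare all-or-nothing lottery makes the slope $\beta$ strictly positive. In the \emph{audited version} of a base mechanism, each round $t\le T$ is independently an \emph{audit} with probability $1/(4T^2)$. In an audit, $I_t$ is uniform on $[N]$. The \emph{auditee} is $I_t$ under bandit feedback, and an independent uniform expert under full information. After the outcome, the auditee $i$ becomes the \emph{incumbent} with probability $1-\ell_{i,t}$. Otherwise a uniformly random other expert does. Outside audits, the mechanism selects the current incumbent if there is one, and follows the base mechanism if there is not.

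\begin{lemma}\label{lem:audit}
The audited version of a separable mechanism is Online SD-BI. On every loss matrix, its expected regret exceeds that of the base mechanism by at most $1/4$.
\end{lemma}

The proof is in Appendix~\ref{app:audit}.

\section{Full-information Setting}\label{sec:full}

We call the experts in $\cN=[N-1]$ \emph{contestants}. Expert $N$ is the \emph{default}, and it is selected whenever no contestant is. It plays the part of the residual claimant in \citet{faltings}, although it also competes on its own record. In this setting we work with gains $1-\ell_{j,t}$. ``Time $t$'' means the end of round $t$, when $I_{t+1}$ is chosen.

\subsection{A monotone index rule that depends on few experts}

A \emph{table} $x$ up to time $t$ consists of real numbers $x_j(s)$ for $j\in\cN$ and $0\le s\le t$, with $x_j(0)=0$. Row $j$ should be thought of as an estimate of contestant $j$'s cumulative gain. An \emph{index rule} assigns indices
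\[
Y_j(t)=x_j(t)+B_j(t),
\]
where the \emph{bonus} $B_j(t)$ depends on the table up to time $t$ and on a random seed $\xi$.

Fix a scale $\lambda_0\ge1$. Adapting a term of \citet{devroye}, we say that $j$ is in the \emph{lead pack} at time $t$ if $Y_j(t)\ge\max_lY_l(t)-\lambda_0/8$. The \emph{output} $F_t(x)$ is the lead pack together with the indices of its members.

For a table $z$, a radius $\rho$, and $i\in\cN\cup\{0\}$, define the \emph{tube}
\[
\cT_t(z,\rho,i)=\{x:|x_j(s)-z_j(s)|\le\rho\text{ for all }j\ne i\text{ and }s\le t\}.
\]
Row $i$ is unconstrained, and $i=0$ means that all rows are constrained. Given the seed, contestant $j$ is \emph{relevant} on this tube if either of the following holds:
\begin{itemize}[nosep]
\item $j$ is in the lead pack at some time $s\le t$ for some table in the tube;
\item two tables in the tube that differ only in row $j$ have different outputs at some time $s\le t$.
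\end{itemize}
The relevant set grows with $t$ and with the tube. Changing one row at a time shows that
\begin{equation}\label{eq:local}
\text{two tables in a tube that agree on its relevant rows have the same outputs.}
\end{equation}

\begin{theorem}[Index rule]\label{thm:index}
There is an integer $m=O(\Lambda^{14})$, depending only on $N$ and $T$, such that for each $\lambda_0\ge1$ some index rule has the following properties. The first two hold for every seed and every table.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item \emph{Monotonicity.} Add $\delta\ge0$ to $x_i(s)$ for all $s\ge t_0$, where $t_0\ge1$. At each time $t\ge t_0$, the change in $Y_i(t)$ is nonnegative and at least as large as the change in any other index.
\item \emph{Bonuses grow only outside the lead pack.} We have $0\le B_j(0)\le\Lambda\lambda_0$, and $B_j$ is nondecreasing in time. If $B_j(t)>B_j(t-1)$, then $j$ is not in the lead pack at time $t$.
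\item \emph{Sparsity.} Let $G$ be a table with entries in $[0,T]$. With probability at least $1-1/T$ over the seed, there is a set $J^*$ with $|J^*|<m$ such that, for every $i\in\cN\cup\{0\}$, the relevant set of $\cT_T(G,\lambda_0/2,i)$ lies in $J^*\cup\{i\}$.
\end{enumerate}
\end{theorem}

We prove this theorem in Sections~\ref{sec:rule} and~\ref{sec:pack}. The mechanism uses only (P1)--(P3).

\subsection{From FPL-ELF to \sparse}

Set
\[
K=4m+3,\qquad Q=K+2,\qquad D=4\sqrt{QT\Lambda}+4Q\Lambda,\qquad\lambda_0=8D.
\]
At the start, draw the seed $\xi$ and independent perturbations $\zeta_1,\dots,\zeta_N$. Each $\zeta_j$ is the minimum of $D$ and an exponential variable with mean $D/\Lambda$.

\paragraph{Ledgers.}
There are $Q$ \emph{colors}: the contestant colors $1,\dots,K$, a scouting color $\mathsf s$, and a default color $\mathsf d$. After round $t$, draw a uniform color $C_t$ and independent bits $W_{j,t}\sim\mathrm{Bernoulli}(1-\ell_{j,t})$. These are never redrawn. The \emph{ledger} of expert $j$ in color $c$ is
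\[
x_j^c(t)=Q\sum_{s\le t}\ind{C_s=c}\,W_{j,s}.
\]
Write $z$ for the table of the contestants' scouting ledgers, and put $Y_N(t)=x_N^{\mathsf d}(t)$.

A \emph{coloring} is an injective partial map $\kappa$ from $\cN$ to $[K]$. To \emph{color} a contestant means to give it a uniformly random unused color in $[K]$, unless it already has one. Row $j$ of the table $x^\kappa$ is the whole ledger $x_j^{\kappa(j)}$ if $j$ has a color, and is $z_j$ otherwise.

\paragraph{Nominations.}
The \emph{leader} of a table at time $t$ is the contestant that maximizes $Y_j(t)+\zeta_j$, and this maximum is its \emph{score}. Ties always go to the smaller label. Since $0\le\zeta_j\le\lambda_0/8$, the leader is in the lead pack. Both the leader and its score are therefore determined by $F_t$ and $\zeta$.

At each time $t$ the mechanism \emph{nominates} at most one contestant. It sets $I_{t+1}$ to the nominee if the nominee's score is at least $Y_N(t)+\zeta_N$. In every other case, $I_{t+1}=N$.

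\paragraph{Validity.}
Let $J_t(0)$ be the relevant set of $\cT_t(z,3D,0)$. For $i\in\cN$, let $J_t(i)$ be the relevant set of $\cT_t(z,3D,i)$ with $i$ added. These sets grow with $t$, and $J_t(0)\subseteq J_t(i)$.

A pair $(j,c)\in\cN\times[K]$ is \emph{flagged} at time $t$ if $|x_j^c(s)-z_j(s)|>D$ for some $s\le t$. In that case we also call contestant $j$ flagged. A pair $(i,c)$ is \emph{valid} at time $t$ if $|J_t(i)|\le m$ and every flagged pair has contestant $i$ or color $c$. Once lost, validity is never regained. Crucially, the validity of $(i,c)$ depends on no ledger of contestant $i$ and on no ledger of color $c$.

\paragraph{Solo processes.}
The following process describes the game that we want contestant $i$ to face. The \emph{solo process of $i$} starts from given ledgers and a given coloring, and first colors $i$. It extends the ledgers as above. At each remaining time $t$ at which $(i,\kappa(i))$ is valid, it colors all of $J_t(i)$, and it nominates $i$ if $i$ is the leader of $x^\kappa$. It makes no other nominations.

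\paragraph{The base mechanism.}
Let $\tau$ be the first time at which three or more contestants are flagged, with $\tau=\infty$ if there is none. Start from the empty coloring.
\begin{enumerate}
\item \emph{Main phase, at times $t<\tau$.} Color every flagged contestant. For $a=0$ and for each flagged contestant $a$, color all of $J_t(a)$ if $|J_t(a)|\le m$. Let $i$ be the leader of $x^\kappa$. Nominate $i$ if it has a color and $(i,\kappa(i))$ is valid.
\item \emph{Fallback phase, at times $t\ge\tau$.} Freeze the coloring, and stop extending the ledgers after time $\tau$. Let $\pi_{i,t}$ be the probability that the solo process of $i$, started there, makes its first nomination at time $t$. This probability depends on no loss after round $t$. Until a contestant has been chosen, choose $i$ at time $t$ with probability
\[
\pi_{i,t}\Big/\Big(1-\sum_{j\in\cN}\sum_{s=\tau}^{t-1}\pi_{j,s}\Big),
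\]
and nominate nobody with the remaining probability. When $i$ is chosen, sample its solo process up to time $t$, conditioned on a first nomination at $t$. Follow that process from time $t$ onwards.
\end{enumerate}

The main phase uses at most $3m+2$ colors, and a solo process uses at most $m$ more, so the colors never run out. Lemma~\ref{lem:feasible} shows that the fallback probabilities sum to at most one. The fallback is rarely reached, but exact truthfulness requires us to handle it. \sparse{} is the audited version of this base mechanism.

\subsection{Incentive compatibility}

\begin{theorem}\label{thm:full-ic}
\sparse{} is well defined and Online SD-BI.
\end{theorem}

Every contestant's reports influence the scouting table, and hence who receives a color. We show in Appendix~\ref{app:full} that this influence is worthless: each contestant's selections have exactly the law they have in its solo process. There, its report matters only in rounds of its own color, and in those rounds no rival's report matters.

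\subsection{Regret}

\begin{theorem}\label{thm:full-regret}
Under belief independence, \sparse{} satisfies
\[
\E[R_T]=O\big(\sqrt T\,\log^9(NT)\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:full-proof}. Taking, for example, $N=\lceil\sqrt T\,\rceil$ shows that no $\Omega(\sqrt{TN})$ lower bound holds for Online IC-BI mechanisms.

\section{Bandit Setting}\label{sec:bandit}

\subsection{\taper}

Our bandit mechanism keeps the uniformly random candidate of FPL-ELF. It explores the candidate with a probability that decreases as the candidate falls behind. For $a\ge1$ and $\rho\in[0,1]$, let
\[
\omega(\rho,a)=2a\,(1-\rho a)^+ .
\]
This function is $2$-Lipschitz in $a$, and it satisfies $\int_0^1\omega\,d\rho=1$ and $\int_0^1\omega^2\,d\rho=4a/3$. It replaces the usual importance weight $a\ind{\rho a<1}$, which is discontinuous in $a$.

Set $1/\eta=16(\sqrt{NT\Lambda}+N\Lambda)$, and initialize loss estimates $\hat L_j=0$. In each round $t$, the base mechanism acts as follows.
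\begin{enumerate}
\item Draw independent standard Gumbel variables $Z_1,\dots,Z_N$. Let $\Phi=\max_j(Z_j-\eta\hat L_j)$, and call the maximizer the \emph{favorite}. Put $a_j=1+(\Phi+\eta\hat L_j)^+$.
\item Draw a \emph{candidate} $C$ uniformly from $[N]$, and draw $\rho$ uniformly from $[0,1]$.
\item If $\rho a_C<1$, \emph{explore}: select $I_t=C$, draw $W\sim\mathrm{Bernoulli}(\ell_{C,t})$ after the outcome, and add $N\omega(\rho,a_C)W$ to $\hat L_C$.
\item Otherwise, select the favorite and make no update.
\end{enumerate}
The final expert $I_{T+1}$ is selected by the same rule. \taper{} is the audited version of this base mechanism. It takes $O(N)$ operations per round.

\begin{theorem}\label{thm:bandit-ic}
\taper{} is Online SD-BI under bandit feedback.
\end{theorem}

The proof is in Appendix~\ref{app:bandit}.

\subsection{Regret}

\begin{theorem}\label{thm:bandit-regret}
Under belief independence, \taper{} satisfies
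\[
\E[R_T]=O\big(\sqrt{TN}\,\log^{3/2}(NT)\big).
\]
\end{theorem}

\taper{} may explore in a constant fraction of the rounds, so we cannot charge one unit of regret per exploration. Instead, we show in Section~\ref{sec:bandit-proof} that the cost of exploration telescopes.

\section{Regret Analysis}\label{sec:analysis}

\subsection{Constructing the index rule}\label{sec:rule}

Set
\begin{gather*}
\epsilon=\frac1{16\Lambda},\qquad\alpha=\frac{\epsilon}{32},\qquad n=2^{13}\Lambda^5,\qquad\nu=\frac\Lambda n,\qquad L=\Lambda^2,\\
M=9Ln^2,\qquad M'=6e^9M,\qquad m=\lceil2(L+1)M'\rceil+1.
\end{gather*}
Then $m=O(\Lambda^{14})$. If $|\cN|<m$, the rule $B\equiv0$ proves Theorem~\ref{thm:index}, with $J^*=\cN$. So assume $|\cN|\ge m$.

The idea is to run copies of Follow the Perturbed Leader at many noise scales $\lambda_k$. Each copy $k\ge1$ starts with a handicap $\Lambda\lambda_k$, which hides it. The handicap is refunded in $n$ installments, one for each new contestant that climbs well above a reference level. An installment is withheld from any contestant that is itself high at that moment. If too many contestants come near the top at one scale, then the next scale receives its full refund and takes over.

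\paragraph{Levels and heights.}
Let $E_j$ be independent exponential variables with mean one, and let $\xi_j=\min\{E_j,\Lambda-1\}$. For each \emph{level} $0\le k\le L$, put
\[
\lambda_k=(1+1/\Lambda)^k\lambda_0,\qquad X_j^k(s)=x_j(s)+\lambda_k\xi_j.
\]
Note that $\lambda_L\ge T$ and $0\le X_j^{k+1}(s)-X_j^k(s)\le\lambda_k$. Let $X^k_{(q)}(s)$ be the $q$th largest of the $X_j^k(s)$. Define the reference level and the \emph{heights} by
\[
H^k(s)=\frac1n\sum_{q=8kn+1}^{(8k+1)n}X^k_{(q)}(s),\qquad h_j^k(s)=\big(X_j^k(s)-H^k(s)\big)^+.
\]
At any one time, fewer than $(8k+1)n$ contestants have positive height at level $k$.

For each $j$, clip the number $\max_{s\le t}h_j^k(s)/\lambda_k-2$ to $[0,1]$. Sort the results in decreasing order, and let $U_k(t)$ be the average of those in positions $M+1,\dots,2M$. If $U_k(t)>0$, then more than $M$ contestants have exceeded height $2\lambda_k$ by time $t$. If $2M$ contestants have reached height $3\lambda_k$, then $U_k(t)=1$. Put $V_k(t)=\max_{k'>k}U_{k'}(t)$, with $V_L\equiv0$. Both $U_k$ and $V_k$ are nondecreasing in time.

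\paragraph{Chains.}
Fix a level $k\ge1$, and write $\lambda=\lambda_k$ and $h=h^k$. A \emph{chain} is a sequence $(l_1,s_1),\dots,(l_d,s_d)$ with $0\le d\le n$, distinct contestants $l_p$, and times $0\le s_1<\dots<s_d$. The \emph{arrears} of contestant $j$ along the chain are $e_{j,0}=0$ and
\[
e_{j,p}=\operatorname{median}\big\{e_{j,p-1}-\alpha\lambda,\ \ (1-\epsilon)h_j(s_p),\ \ e_{j,p-1}+\nu\lambda\big\}.
\]
They lie in $[0,\Lambda\lambda]$. The \emph{credit} of the chain is
\[
\Gamma=\sum_{p=1}^df\big(h_{l_p}(s_p)-e_{l_p,p-1}\big),\qquad\text{where }f(v)=\min\{\nu\lambda,\ 2\alpha(v-\lambda)\}.
\]
We always have $\Gamma\le\Lambda\lambda$. The \emph{penalty} of the chain is $P=\Lambda\lambda V_k(s_d)$, and its \emph{value} for $j$ is $\Gamma-e_{j,d}-P$. For the empty chain, all these quantities are zero.

Let $B_j^k(t)$ be the largest value for $j$ of a level-$k$ chain that ends by time $t$. The bonus is
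\begin{equation}\label{eq:bonus}
B_j(t)=\max\Big\{\lambda_0\xi_j,\ \max_{1\le k\le L}\big(\lambda_k\xi_j-\Lambda\lambda_k+B_j^k(t)\big)\Big\}.
\end{equation}
The level-$k$ term is at most $\lambda_k\xi_j$.

\begin{proof}[Proof of (P1)]
Raising one entry of a vector by $\delta$ raises its order statistics by nonnegative amounts that sum to $\delta$. So for $s\ge t_0$, each $H^k(s)$ rises by between $0$ and $\delta/n$, and nothing changes for $s<t_0$. The heights of $i$ therefore change by at most $\delta$, and all other heights by at most $\delta/n$.

Fix a level and a chain. The median is $1$-Lipschitz in the maximum norm. By induction along the chain, the arrears of $i$ change by at most $(1-\epsilon)\delta$, and all other arrears by at most $\delta/n$. Contestant $i$ occurs at most once in the chain, so the credit changes by at most
\[
2\alpha\,(2\delta+n\cdot2\delta/n)=\epsilon\delta/4.
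\]
Each $U_{k'}$ changes by at most $(\delta/n+\delta/M)/\lambda_{k'}$, so the penalty changes by at most $2\Lambda\delta/n$.

Now take maxima over chains and levels, and use $3\Lambda/n\le\epsilon/4$. For $j\ne i$, the bonus $B_j(t)$ rises by at most $\epsilon\delta/2$. The bonus $B_i(t)$ falls by at most $(1-\epsilon/2)\delta$. Hence $Y_i(t)$ rises by at least $\epsilon\delta/2$, and every other index rises by at most that amount.
\end{proof}

\begin{proof}[Proof of (P2)]
The set of chains grows with $t$, so $B_j$ is nondecreasing. A chain that ends at time $0$ has at most one step. Since $\xi_j\le\Lambda-1$, it follows that $B_j(0)=\lambda_0\xi_j$.

Suppose $B_j(t)>B_j(t-1)$. Then $B_j(t)$ is attained at some level $k\ge1$ by a chain whose last step is $(l,t)$. Its value for $j$ strictly exceeds that of the \emph{prefix} obtained by deleting this step. Write $\Gamma,P,e_j,e_l$ for the credit, penalty and final arrears of the prefix, and $e_j'$ for the final arrears of $j$ on the whole chain. Put $v=h_l(t)-e_l$. Extending a chain cannot lower its penalty, so
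\[
f(v)>e_j'-e_j.
\]
This has two consequences. First, $f\le\nu\lambda$ gives $e_j'<e_j+\nu\lambda$, which forces $e_j'\ge(1-\epsilon)h_j(t)$. Therefore
\[
h_j(t)-e_j'\le\frac{\epsilon}{1-\epsilon}\Lambda\lambda\le\frac\lambda8.
\]
Second, $e_j'-e_j\ge-\alpha\lambda$ gives $v>\lambda/2$. In particular $h_l(t)>0$, so $X_l^k(t)=H^k(t)+h_l(t)$.

Let $y=H^k(t)-\Lambda\lambda+\Gamma-P$. Using the prefix in the bonus of $l$ gives $Y_l(t)\ge y+v>y+\lambda/2$. On the other hand, $Y_j(t)\le y+\nu\lambda+\lambda/8\le y+\lambda/4$. So $j$ is not in the lead pack.
\end{proof}

\subsection{Locating the lead pack}\label{sec:pack}

It remains to prove (P3). Put $q_k=(8k+2)n$. Call a pair $(k,s)$ \emph{open} if $V_k(s)<1$. Call contestant $j$ \emph{prominent} for a table if
\[
X_j^k(s)\ge X^k_{(q_k)}(s)-2\lambda_k\qquad\text{for some open pair }(k,s).
\]

\begin{lemma}\label{lem:arrears}
On any level-$k$ chain, fewer than $q_k$ contestants have final arrears above $\lambda_k$.
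\end{lemma}

\begin{proof}
Let $w=1/\nu=2^{13}\Lambda^4$, and suppose $j$ has final arrears above $\lambda$. Arrears rise by at most $\nu\lambda$ per step. So the chain has more than $w$ steps, and the arrears of $j$ are positive after each of the last $w$ steps. Each of these steps with $h_j(s_p)=0$ thus lowers them by exactly $\alpha\lambda$. Their total increase along the chain is at most $\Lambda\lambda$, so there are at most $\Lambda/\alpha=w/(16L)$ such steps.

Hence $j$ has positive height in at least a fraction $1-1/(16L)$ of the last $w$ steps. By double counting, the number of such contestants is at most $(8k+1)n/(1-\frac1{16L})$. This is less than $q_k$, because $8k+2<16L$.
\end{proof}

\begin{lemma}\label{lem:fullchain}
If $k\ge1$ and $U_k(t)>0$, then some level-$k$ chain that ends by time $t$ has credit $\Lambda\lambda_k$.
\end{lemma}

\begin{proof}
More than $M$ contestants have exceeded height $2\lambda$ by time $t$. Build a chain from them greedily. Among those with height zero at all times chosen so far, take one whose height first exceeded $2\lambda$ earliest, and append it with that time. The contestants are distinct, and the times increase strictly. Each chosen time excludes fewer than $9Ln=M/n$ contestants, so the construction lasts $n$ steps. Each appended contestant has zero arrears before its step. Since $2\alpha\ge\nu$, every step earns $\nu\lambda$.
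\end{proof}

\begin{lemma}\label{lem:prominent}
Every member of the lead pack, at any time $t$, is prominent.
\end{lemma}

\begin{proof}
Let $j$ be in the lead pack. Let $k^*$ be the largest $k\ge1$ with $U_k(t)>0$, or $0$ if there is none. For $k\ge k^*$ we have $V_k(t)=0$. So $(k,t)$ is open, and level-$k$ chains that end by time $t$ have no penalty.

Suppose first that $k^*=0$ and $B_j(t)=\lambda_0\xi_j$. Then $Y_j(t)=X_j^0(t)$, while $Y_l(t)\ge X_l^0(t)$ for all $l$. So $j$ is prominent.

In all other cases, there are a level $k\ge\max\{k^*,1\}$ and a level-$k$ chain ending by time $t$ whose credit $\Gamma$ satisfies
\[
Y_j(t)\le X_j^k(t)-\Lambda\lambda_k+\Gamma.
\]
Indeed, if \eqref{eq:bonus} is attained at such a level, take the maximizing chain. If it is not, then $k^*\ge1$ and $B_j(t)\le\lambda_{k^*}\xi_j$, and we take the chain of Lemma~\ref{lem:fullchain} at level $k^*$.

By Lemma~\ref{lem:arrears}, some contestant $l$ among the top $q_k$ in $X^k(t)$ has final arrears at most $\lambda_k$ on this chain. Hence
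\[
Y_l(t)\ge X^k_{(q_k)}(t)-\Lambda\lambda_k+\Gamma-\lambda_k.
\]
Since $Y_j(t)\ge Y_l(t)-\lambda_0/8$, contestant $j$ is prominent.
\end{proof}

\begin{lemma}\label{lem:locality}
Suppose two tables agree on a set $J$ of rows that contains the prominent contestants of both. Then they have the same outputs at all times.
\end{lemma}

\begin{proof}
We show by downward induction on $k$ that the tables have the same function $V_k$, and the same level-$k$ heights at all open pairs $(k,s)$. We have $V_L\equiv0$ for both. Suppose that $V_k$ agrees.

At an open pair $(k,s)$, the $q_k$ largest entries of $X^k(s)$ lie in $J$ for both tables. So the first $q_k$ order statistics agree, and therefore $H^k(s)$ agrees. Heights then agree on $J$, and they vanish outside $J$. The open times at level $k$ form an initial interval, so $U_k(s)$ agrees at each of them. At all other times $V_k(s)=1$. Thus $V_{k-1}=\max\{U_k,V_k\}$ agrees everywhere, which completes the induction.

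A chain that ends at a pair that is not open has value at most zero, so it can be ignored. The values of all other chains agree. Hence all bonuses agree, and so do the indices of the members of $J$. By Lemma~\ref{lem:prominent}, both lead packs lie in $J$. The outputs are therefore equal.
\end{proof}

\begin{proof}[Proof of (P3)]
By Lemmas~\ref{lem:prominent} and~\ref{lem:locality}, it suffices to find $J^*$ such that $J^*\cup\{i\}$ contains the prominent contestants of every table in $\cT_T(G,\lambda_0/2,i)$.

Put $\bar X_j^k(s)=G_j(s)+\lambda_kE_j$. Let $\theta_k(s)$ be the unique number with
\[
\sum_{j\in\cN}\Pr\big(\bar X_j^k(s)\ge\theta_k(s)\big)=(8k+5)n.
\]
Let $\cA_k(t)$ and $\cA'_k(t)$ be the sets of $j$ for which $\max_{s\le t}(\bar X_j^k(s)-\theta_k(s))$ is at least $-3\lambda_k$ and at least $6\lambda_k$, respectively. Membership in either set means that $E_j$ is at least a deterministic threshold, and the two thresholds differ by $9$. So both cardinalities are sums of independent indicators, and $\E|\cA_k'(t)|\ge e^{-9}\,\E|\cA_k(t)|$.

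Let $t_k$ be the first time with $\E|\cA_k(t)|>M'$, or $T+1$ if there is none. Set $\cA_k(-1)=\emptyset$. At the top level we have $0\le G_j(s)\le\lambda_L$ and $\theta_L(s)\ge\theta_L(0)$. This gives $\E|\cA_L(T)|\le e^4(8L+5)n\le M'$, so $t_L=T+1$.

By \eqref{eq:freedman} and a union bound, the following all hold except with probability $Ne^{1-\Lambda}+2(L+1)(T+3)e^{-\Lambda}\le1/T$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\xi_j=E_j$ for all $j$;
\item for all $k$ and $s$, between $(8k+3)n$ and $(8k+7)n$ contestants have $\bar X_j^k(s)\ge\theta_k(s)$;
\item for all $k$, $|\cA_k(t_k-1)|\le2M'$;
\item for all $k$ with $t_k\le T$, $|\cA'_k(t_k)|\ge3M$.
\end{enumerate}
On this event, put $J^*=\bigcup_k\cA_k(t_k-1)$. Then $|J^*|<m$.

Take any $i$ and any table in $\cT_T(G,\lambda_0/2,i)$. For $j\ne i$ we have $|X_j^k(s)-\bar X_j^k(s)|\le\lambda_k/2$. The free row shifts ranks by at most one, so (b) gives
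\[
X^k_{(q_k)}(s)\ge\theta_k(s)-\tfrac12\lambda_k
\qquad\text{and, for }k<L,\qquad
H^{k+1}(s)\le\theta_k(s)+\tfrac32\lambda_k.
\]
Suppose $t_k\le T$. By the second inequality, every $j\ne i$ in $\cA_k'(t_k)$ has reached height $4\lambda_k\ge3\lambda_{k+1}$ at level $k+1$ by time $t_k$. By (d), $U_{k+1}(t_k)=1$. So at every level, an open pair $(k,s)$ has $s<t_k$.

If $j\ne i$ is prominent through such a pair, the first inequality gives $\bar X_j^k(s)\ge\theta_k(s)-3\lambda_k$. Hence $j\in J^*$. This completes the proof of Theorem~\ref{thm:index}.
\end{proof}

\subsection{Regret in the full-information setting}\label{sec:full-proof}

\begin{proof}[Proof of Theorem~\ref{thm:full-regret}]
By Theorem~\ref{thm:full-ic}, reports are honest, so the loss matrix is fixed in advance. By Lemma~\ref{lem:audit}, it suffices to analyze the base mechanism. We prove the bound $O(\Lambda\sqrt{QT\Lambda})=O(\sqrt T\Lambda^{17/2})$. This is trivial if $T\le Q\Lambda$, so assume $T>Q\Lambda$.

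Put $g_{j,t}=1-\ell_{j,t}$ and $G_j(t)=\sum_{s\le t}g_{j,s}$. At a cost of one unit of regret, condition on a seed for which (P3) provides a set $J^*$. By \eqref{eq:freedman}, with probability at least $1-2NQe^{-\Lambda}\ge1-1/T$, every ledger $x_j^c$ stays within $D/2$ of $G_j$.

While this holds, nothing is flagged and $\cT_t(z,3D,i)\subseteq\cT_t(G,\lambda_0/2,i)$. So all pairs are valid and $J_t(0)\subseteq J^*$. We may therefore draw a uniform coloring $\bar\kappa$ of $J^*$ in advance, and let the mechanism reveal its values as needed. By \eqref{eq:local}, the mechanism nominates the leader of $x^{\bar\kappa}$, with the same score. Also, with probability at least $1-1/T$, no $\zeta_j$ is truncated. Up to $O(1)$ regret, it thus suffices to analyze
\[
\bar I_{t+1}=\operatorname*{arg\,max}_{j\in[N]}\big(Y_j(t)+\zeta_j\big),
\]
where the contestants' indices come from $x^{\bar\kappa}$ and the $\zeta_j$ are untruncated exponentials.

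We adapt the argument of \citet{kalai}. Let $\hat g_{j,t}\in\{0,Q\}$ be the round-$t$ increment of the ledger used for expert $j$. Given $\bar\kappa$, $\zeta$ and the past, its mean is $g_{j,t}$. Let $I_t'$ maximize $Y_j(t-1)+\hat g_{j,t}+\zeta_j$.

If $\max_j\zeta_j\le D$, then $\bar I_{t+1}$ is the default or is in the lead pack. By (P2), its index contains no new bonus at time $t$. Hence
\[
\max_j\big(Y_j(t)+\zeta_j\big)\le\max_j\big(Y_j(t-1)+\zeta_j\big)+\hat g_{I'_t,t}.
\]
Sum over $t$. Bonuses are nonnegative and start at no more than $\Lambda\lambda_0$. So, with probability at least $1-2/T$,
\[
\sum_{t=1}^T\hat g_{I_t',t}\ge\max_{j\in[N]}G_j(T)-\Lambda\lambda_0-2D.
\]
The left side is always nonnegative, so its expectation is at least $\max_jG_j(T)-O(\Lambda D)$.

Now fix everything except $\zeta_j$. The threshold that $\zeta_j$ must exceed for $I_t'=j$ is at most $Q$ below the threshold for $\bar I_t=j$. So, given $\bar\kappa$ and the ledgers, $\Pr(I_t'=j)\le e^{Q\Lambda/D}\,\Pr(\bar I_t=j)$. Since $Q\Lambda\le D$,
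\[
\E[\hat g_{I'_t,t}]\le e^{Q\Lambda/D}\,\E[g_{\bar I_t,t}]\le\E[g_{\bar I_t,t}]+2Q\Lambda/D.
\]
The expected regret is therefore $O(\Lambda D+TQ\Lambda/D)=O(\Lambda\sqrt{QT\Lambda})$.
\end{proof}

\subsection{Regret in the bandit setting}\label{sec:bandit-proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit-regret}]
As before, it suffices to analyze the base mechanism on a fixed loss matrix. We may assume $T\ge N\Lambda$, since the bound is otherwise trivial.

In round $t$, let $p$ be the distribution with $p_j\propto e^{-\eta\hat L_j}$, and let $y_j=-\log p_j$. Let $\hat\ell$ be the increment of $\hat L$, and let $\E_t$ denote expectation given the past. We use the standard properties of Gumbel maxima: the favorite has law $p$ and is independent of $\Phi$, and $\Phi+\eta\hat L_j=y_j+Z$ for a standard Gumbel variable $Z$. Define
\[
\psi(y)=\E\Big[\frac1{1+(y+Z)^+}\Big].
\]
Then
\begin{equation}\label{eq:split}
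\E_t[\ell_{I_t,t}]=\langle p,\ell_t\rangle+\frac1N\sum_{j=1}^N\psi(y_j)\big(\ell_{j,t}-\langle p,\ell_t\rangle\big).
\end{equation}
Since $\E|Z|\le2$, we have $\E_t[\hat\ell_j]=\ell_{j,t}$ and $\E_t[\hat\ell_j^2]\le\frac43N\,\E_t[a_j]\le4N(1+y_j)$.

For nonnegative losses, exponential weights has regret at most $\frac{\log N}\eta+\frac\eta2\sum_t\sum_jp_j\hat\ell_j^2$ (see \citealp{cbl}). Also $\sum_jp_jy_j\le\log N$. So the first term of \eqref{eq:split} contributes expected regret at most $\frac{\log N}\eta+2\eta NT(1+\log N)$.

For the second term, note that $\psi$ is nonincreasing and $|\psi'|\le\psi\le1$. For $y\ge0$ we also have $\psi(y)\le3/(1+y)$, because $1+y\le(1+(y+Z)^+)(1+|Z|)$. Let $\Psi(y)=\int_0^y\psi$. Fix $j$, and let $d$ be the change in $y_j$ in round $t$. Taylor's theorem gives
\[
\psi(y_j)\,d\le\Psi(y_j+d)-\Psi(y_j)+\tfrac12\psi(y_j)(d^+)^2+\tfrac12(d^-)^2.
\]
Here $d=\eta\hat\ell_j+\log\sum_kp_ke^{-\eta\hat\ell_k}$. By Jensen's inequality and $\hat\ell\ge0$,
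\[
\eta\big(\hat\ell_j-\langle p,\hat\ell\rangle\big)\le d\le\eta\hat\ell_j.
\]
We have $\psi(y_j)\,\E_t[\hat\ell_j^2]\le12N$. At most one coordinate of $\hat\ell$ is nonzero and $p_k(1+y_k)\le1$, so $\E_t[\langle p,\hat\ell\rangle^2]\le4N$. Combining these bounds,
\[
\eta\,\psi(y_j)\big(\ell_{j,t}-\langle p,\ell_t\rangle\big)\le\E_t\big[\Psi(y_j+d)-\Psi(y_j)\big]+8N\eta^2.
\]
The differences telescope over $t$. We have $0\le\Psi(y)\le3\log(1+y)$, and the final value of $y_j$ has mean at most $\log N+\eta T$. So the second term of \eqref{eq:split} contributes at most $\frac3\eta\log(1+\log N+\eta T)+8\eta NT$.

The total is $O(\Lambda/\eta+\eta NT\Lambda)=O(\sqrt{NT}\Lambda^{3/2})$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Under belief independence, an online mechanism can be exactly truthful for all monotone preferences while losing only logarithmic factors in regret. This holds under both full information and bandit feedback.

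\paragraph{Logarithmic factors and computation.}
The constants and the exponent in Theorem~\ref{thm:full-regret} are large, so the improvement over $\sqrt{TN}$ is asymptotic. We do not claim that \sparse{} runs in polynomial time, since it maximizes over chains, tests relevance, and computes the fallback probabilities. An efficient version, and the optimal logarithmic factors under Definition~\ref{def:sd}, remain open.

\paragraph{Adaptive adversaries.}
Our incentive results hold in every state. Property (P3), however, requires the loss matrix to be independent of the seed. \citet{asi} show that an adaptive adversary can force any low-regret learner to use many distinct experts. A full-information bound against such an adversary would therefore need a different approach.

\paragraph{Multiple outcomes.}
The mechanisms see only losses. All of our guarantees therefore hold for any finite outcome space and any strictly proper loss with values in $[0,1]$.

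\begin{thebibliography}{99}\small
\bibitem[Asi et~al.(2026)]{asi} H.~Asi, V.~Feldman, S.~Kale, T.~Koren, M.~Singhal, and K.~Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Devroye et~al.(2013)]{devroye} L.~Devroye, G.~Lugosi, and G.~Neu. Prediction by random-walk perturbation. In \emph{COLT}, 2013.
\bibitem[Faltings(2005)]{faltings} B.~Faltings. A budget-balanced, incentive-compatible scheme for social choice. In \emph{Agent-Mediated Electronic Commerce VI}, 2005.
\bibitem[Freedman(1975)]{freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.
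\bibitem[Freeman et~al.(2020)]{freeman} R.~Freeman, D.~M. Pennock, C.~Podimata, and J.~W. Vaughan. No-regret and incentive-compatible online learning. In \emph{ICML}, 2020.
\bibitem[Frongillo et~al.(2021)]{frongillo} R.~Frongillo, R.~Gomez, A.~Thilagar, and B.~Waggoner. Efficient competitions and online learning with strategic forecasters. In \emph{EC}, 2021.
\bibitem[Gibbard(1977)]{gibbard} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45(3), 1977.
\bibitem[Hu and Simchi-Levi(2026)]{hu} H.~Hu and D.~Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.
\bibitem[Kalai and Vempala(2005)]{kalai} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.
\bibitem[Komiyama et~al.(2025)]{kmm} J.~Komiyama, N.~A. Mehta, and A.~Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
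\bibitem[Roth and Malouf(1979)]{roth} A.~E. Roth and M.~W.~K. Malouf. Game-theoretic models and the role of information in bargaining. \emph{Psychological Review}, 86(6), 1979.
\bibitem[Roughgarden and Schrijvers(2017)]{roughgarden} T.~Roughgarden and O.~Schrijvers. Online prediction with selfish experts. In \emph{NeurIPS}, 2017.
\bibitem[Smith(1961)]{smith} C.~A.~B. Smith. Consistency in statistical inference and decision. \emph{Journal of the Royal Statistical Society B}, 23(1), 1961.
\bibitem[Witkowski et~al.(2023)]{witkowski} J.~Witkowski, R.~Freeman, J.~W. Vaughan, D.~M. Pennock, and A.~Krause. Incentive-compatible forecasting competitions. \emph{Management Science}, 69(3), 2023.
\bibitem[Zhang et~al.(2025)]{zhang} Y.~Zhang, S.~Xu, D.~Pennock, and G.~Schoenebeck. Stochastically dominant peer prediction. arXiv:2506.02259, 2025.
\bibitem[Zimmert and Marinov(2024)]{zimmert} J.~Zimmert and T.~V. Marinov. PRODuctive bandits: Importance weighting no more. In \emph{NeurIPS}, 2024.
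\end{thebibliography}

\appendix

\section{Incentive compatibility proofs}\label{app:ic}

\subsection{Audits}\label{app:audit}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
The probability that any audit occurs is at most $1/(4T)$. This gives the regret claim.

We next show that the audited mechanism satisfies \eqref{eq:sep} with $\beta>0$. Split the left side of \eqref{eq:sep} into three cases, whose probabilities do not depend on the losses of rounds $t,\dots,T$.
\begin{itemize}
\item Round $t$ is an audit with auditee $i$. Together with $I_t=j$, this has probability at least $1/(4N^2T^2)$. The conditional utility is $(1-\ell_{i,t})u_1+\ell_{i,t}u_0$, where $u_1$ and $u_0$ depend only on later losses. With probability at least $3/4$ there is no later audit, so $u_1\ge3/4$ and $u_0\le1/4$. This case contributes at least $1/(8N^2T^2)$ to $\beta$.
\item Round $t$ is an audit of another expert, or it is not an audit and there is an incumbent. Then $\ell_{i,t}$ is never used.
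\item Round $t$ is not an audit, and there is no incumbent. Fix the times and results of all later audits, whose law depends only on later losses. The utility becomes a nondecreasing $[0,1]$-valued function of the set of later rounds in which the base mechanism would select $i$. Such a function is a constant plus a preference multiplied by a number in $[0,1]$. By separability, this case has the form \eqref{eq:sep} and contributes at least $-(NT)^{-4}$ to $\beta$.
\end{itemize}
Since $NT\ge4$, the total $\beta$ is positive.

Now suppose that expert $i$ will report honestly after round $t$. By belief independence, the later loss vectors are independent of $(o_t,r_{-i,t})$, and they do not react to $r_{i,t}$ or to the mechanism's draws. Given the state and $I_t$, the expert's expected utility is therefore a fixed positive multiple of
\[
\E[A]-\E[\beta]\cdot\E[\ell(r_{i,t},o_t)].
\]
Neither $\E[A]$ nor $\E[\beta]$ depends on $r_{i,t}$. By strict properness, $r_{i,t}=b_{i,t}$ is the unique maximizer.

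At any later round, the original preference induces a monotone function of the remaining selections. That function is constant, or it is a preference up to a positive affine map. Backward induction from round $T$ thus shows that honesty is optimal among all adaptive strategies, and that a lie in round $t$ is strictly worse.
\end{proof}

\subsection{Full-information setting}\label{app:full}

Throughout this subsection, $\xi$ and $\zeta$ are fixed and arbitrary.

\begin{lemma}\label{lem:feasible}
For every state at time $\tau$ and all later losses, $\sum_{i\in\cN}\sum_{t\ge\tau}\pi_{i,t}\le1$.
\end{lemma}

\begin{proof}
Suppose $(i,c)$ and $(i',c')$ are both valid at time $\tau$. Some flagged pair has a contestant other than $i$ and $i'$, and its color must equal both $c$ and $c'$. So from time $\tau$ onwards, all valid pairs have a single color $c^*$, determined at time $\tau$. If there is no valid pair, the sum is zero. If $c^*$ already has an owner, only that owner can be nominated, and we are done.

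Otherwise, only an uncolored contestant $i$ can be nominated, and its solo process must first give it the color $c^*$. This has probability at most $1/(K-3m-2)=1/(m+1)$, independently of the future ledgers.

Run all the solo processes with the same future ledgers. An uncolored contestant $i$ was not flagged at time $\tau-1$, so $|x_i^{c^*}-z_i|\le D+Q\le2D$ up to time $\tau$. Call $i$ \emph{stray} if this difference ever exceeds $3D$. For that to happen, the increment since time $\tau$ of one of the two ledgers must deviate from its mean by more than $D/2$. By \eqref{eq:freedman}, this has probability at most $4e^{-\Lambda}\le1/N$. So the expected number of stray contestants is at most one.

Suppose $i$ is not stray and is nominated at time $t$. By validity, all other rows of $x^\kappa$ are within $D$ of $z$, so $x^\kappa\in\cT_t(z,3D,0)$. Hence $i\in J_t(0)$ and $|J_t(0)|\le|J_t(i)|\le m$. The sets $J_t(0)$ are nested and are determined by the ledgers. So at most $m$ contestants belong to such a set of size at most $m$. The sum is therefore at most $(1+m)/(m+1)=1$.
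\end{proof}

The fallback phase is thus well defined. By construction, given the state at time $\tau$, the selections of each contestant have the same law as in its solo process. The next lemma extends this to the main phase.

\begin{lemma}\label{lem:agree}
Given any state in the main phase, the future selections of contestant $i$ have the same law as in its solo process started from that state.
\end{lemma}

\begin{proof}
By the preceding remark, we may replace the fallback phase by the solo process of $i$. Call the result the \emph{hybrid}. Run the hybrid and the solo process with the same future ledgers, and condition on those ledgers.

Let $\mathcal E$ consist of $i$, all contestants colored in the main phase, and all members of those sets $J_s(i)$ that have size at most $m$. This set is determined by the ledgers, and $|\mathcal E|\le K$. Extend the current coloring uniformly at random to a coloring $\bar\kappa$ of $\mathcal E$. Each process can be run by revealing values of $\bar\kappa$ when it needs them.

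We claim that each process nominates $i$ at time $s$ exactly when $(i,\bar\kappa(i))$ is valid and $i$ is the leader of $x^{\bar\kappa}$, and that the score is then the score in $x^{\bar\kappa}$. This implies the lemma.

If the pair is not valid, neither process nominates $i$. Suppose it is valid, and let $\kappa$ be the current coloring of either process. Every other contestant's color differs from $\bar\kappa(i)$. By validity, the rows $j\ne i$ of both $x^\kappa$ and $x^{\bar\kappa}$ are therefore within $D$ of $z_j$. There are two cases.
\begin{itemize}
\item We are in the solo process, or $s\ge\tau$, or $i$ is flagged. Then $\kappa$ covers $J_s(i)$, which contains $i$. Both tables lie in $\cT_s(z,3D,i)$, so \eqref{eq:local} gives $F_s(x^\kappa)=F_s(x^{\bar\kappa})$.
\item We are in the hybrid, $s<\tau$, and $i$ is not flagged. Then both tables lie in $\cT_s(z,3D,0)$. Since $|J_s(0)|\le|J_s(i)|\le m$, the coloring $\kappa$ covers $J_s(0)$. Again the outputs agree. If $i$ is the leader, it belongs to $J_s(0)$ and so has a color.
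\end{itemize}
In both cases the claim follows.
\end{proof}

Say that a function of the losses is \emph{proper for $(j,t)$} if it has the form $A-\beta\ell_{j,t}$, where $A$ does not depend on $\ell_{j,t}$, and $\beta\ge0$ depends on no loss of round $t$. This property is preserved by adding constants, and by nonnegative mixtures whose weights depend on no loss of round $t$.

\begin{lemma}\label{lem:solo}
In the solo process of $i$, condition on any state before round $t$. For every preference $u$, $\E[u(S_{i,t})]$ is proper for $(i,t)$, and $\E[u(S_{N,t})]$ is proper for $(N,t)$.
\end{lemma}

\begin{proof}
Condition also on $c=\kappa(i)$ and on $C_t$. Consider the validity of $(i,c)$, the sets $J_s(i)$, the coloring, the rows $j\ne i$ of $x^\kappa$, and $Y_N$. None of these depends on a ledger of contestant $i$ or on a ledger of color $c$.

If $C_t\ne c$, it follows that $\ell_{i,t}$ has no effect on the selections. If $C_t=c$, the losses of round $t$ affect the selections only through $W_{i,t}$. Changing this bit from $0$ to $1$ adds $Q$ to row $i$ from time $t$ onwards. By (P1), $i$ remains the leader whenever it was the leader, and its score does not fall. So $S_{i,t}$ can only grow. The expected utility is thus $(1-\ell_{i,t})u_1+\ell_{i,t}u_0$, where $u_1\ge u_0$ depend on no loss of round $t$.

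Now consider the default. Nominations and scores never depend on its losses. If $C_t\ne\mathsf d$, then $\ell_{N,t}$ has no effect. If $C_t=\mathsf d$, the losses of round $t$ act only through $W_{N,t}$. Raising this bit raises $Y_N$, which can only enlarge $S_{N,t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full-ic}]
By Lemma~\ref{lem:audit}, it suffices to show that the base mechanism is separable. The state before round $t$ determines $I_t$. So it is enough to show that each expert $j$'s expected utility, given that state, is proper for $(j,t)$. There are three kinds of state.

\emph{The main phase is running.} For contestants, apply Lemmas~\ref{lem:agree} and~\ref{lem:solo}. For the default, note that $\tau\ge t$, so the losses of round $t$ affect the mechanism only through the ledgers. The last paragraph of the proof of Lemma~\ref{lem:solo} then applies unchanged.

\emph{The fallback has chosen a contestant.} Lemma~\ref{lem:solo} covers that contestant and the default. Nobody else is selected again.

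\emph{The fallback has begun and has chosen nobody.} Given the state at time $\tau$, let $p>0$ be the probability that nobody is chosen before time $t$. Let $p_i$ be the probability that the solo process of $i$ makes no nomination before time $t$, and let $\E_i$ denote expectation in that process conditioned on this event. On a solo path with no nomination at all, contestant $i$ has utility $0$ and the default has utility $1$. The expected utilities of contestant $i$ and of the default are therefore
\[
\frac{p_i}p\,\E_i[u(S_{i,t})]
\qquad\text{and}\qquad
1-\sum_{i\in\cN}\frac{p_i}p+\sum_{i\in\cN}\frac{p_i}p\,\E_i[u(S_{N,t})].
\]
The numbers $p$ and $p_i$ depend only on losses before round $t$. So does the conditional law of each solo state before round $t$. By Lemma~\ref{lem:solo}, the two expressions are proper for $(i,t)$ and $(N,t)$, respectively.
\end{proof}

\subsection{Bandit setting}\label{app:bandit}

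\begin{proof}[Proof of Theorem~\ref{thm:bandit-ic}]
We show that the base mechanism is separable and apply Lemma~\ref{lem:audit}. Condition on the state and on all draws of round $t$ except $W$, and suppose that $I_t=i$. If the round is not an exploration, no loss of round $t$ is used. Otherwise, the expected utility is $u_0-(u_0-u_1)\ell_{i,t}$, where $u_w$ is the expected utility given $W=w$. Neither $u_0$ nor $u_1$ depends on a loss of round $t$. It suffices to prove $u_0-u_1\ge-2Ne^{-\Lambda}$, since $2Ne^{-\Lambda}\le(NT)^{-4}$.

Couple the two continuations. In each later round $s$, they use the same Gumbel variables, the same $C$ and $\rho$, and the same bit $W\sim\mathrm{Bernoulli}(\ell_{C,s})$. Primes denote the run with $W=1$ in round $t$. Write
\[
\Delta_j=\hat L'_j-\hat L_j=\delta\,\ind{j=i}+\Xi_j,
\]
where $\delta>0$ is that run's update in round $t$, and $\Xi$ starts at zero. In each later round, $\Xi_j$ changes by
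\[
\ind{C=j}\,NW\big(\omega(\rho,a'_j)-\omega(\rho,a_j)\big).
\]
This has conditional mean zero, because $\omega(\cdot,a)$ integrates to one for every $a\ge1$.

Stop when $\|\Xi\|_\infty$ first exceeds $\delta/2$. Until then, any two coordinates of $\Delta$ differ by at most $2\delta$, so $|a_j'-a_j|\le2\eta\delta$. The stopped increments of $\Xi_j$ are thus at most $4N\eta\delta$ in absolute value, and their conditional variances are at most $16N\eta^2\delta^2$. The threshold in \eqref{eq:freedman} equals
\[
8\eta\delta\big(\sqrt{NT\Lambda}+N\Lambda\big)=\delta/2.
\]
So with probability at least $1-2Ne^{-\Lambda}$ we never stop. In that case, $\Delta_i\ge\Delta_j$ for every $j$ in every round.

On this event, suppose that the primed run selects $i$ in some round. We show that the unprimed run does too.
\begin{itemize}
\item Suppose the primed run explores $i$. Since $\Phi'\ge\Phi-\eta\Delta_i$, we have $a_i\le a_i'$. So the unprimed run also explores $i$.
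\item Suppose the primed run does not explore, and $i$ is its favorite. Since $\Delta_i$ is the largest coordinate, $i$ is almost surely the favorite of the unprimed run as well, and $\Phi=\Phi'+\eta\Delta_i$. Hence $a_j\ge a_j'$ for every $j$. The unprimed run therefore does not explore either, and it selects $i$.
\end{itemize}
Thus $S'_{i,t}\subseteq S_{i,t}$ with probability at least $1-2Ne^{-\Lambda}$. Since $u$ is nondecreasing with values in $[0,1]$, we obtain $u_0-u_1\ge-2Ne^{-\Lambda}$.
\end{proof}

\end{document}
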